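# Ferromagnetic Signals in Gaussian Noise: No First-Order Transition in the SNR, and a Smooth MMSE for Planar Fields and Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum mean square error (MMSE) of a signal in white Gaussian noise, when the signal is driven by binary spins whose law is attractive, that is, satisfies the FKG lattice condition. The spins may be the signal itself or the support of a sparse Gaussian signal. In the first part, we show that the MMSE per component is locally Lipschitz in the signal-to-noise ratio (SNR) on $(0,\infty)$, uniformly in the law and in the number of spins. This rules out the first-order transition in the SNR that Merhav, Guo and Shamai predicted for a ferromagnetically coupled support. For stationary attractive fields, the MMSE is continuously differentiable. In the second part, we prove that at every positive SNR the averaged posterior correlations decay exponentially, and the MMSE is infinitely differentiable, for two classes of priors. One consists of all attractive Markov fields on the plane with bounded finite-range interactions. The other consists of the plus and minus states of the nearest-neighbor Ising ferromagnet in every dimension $d\ge2$, at every positive temperature and every field, including the critical point. The critical case rests on a strengthening of a correlation inequality of Ding, Song and Sun. Finally, priors built from trees show that without geometric assumptions the limiting MMSE need not be smooth.

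## 1 Introduction

The MMSE of a high-dimensional signal in Gaussian noise can change abruptly with the SNR. Merhav, Guo and Shamai [1] studied this effect by treating the posterior as a Gibbs measure and applying the I–MMSE relation [2]. They located the jumps for three ensembles of random codes. They then considered a sparse signal whose support follows a Curie–Weiss law, and predicted a first-order transition in the SNR there as well. They attributed such transitions to strong dependence between the components.

This leaves open which kinds of dependence can produce a transition. The classical priors for images [3] and for clustered sparsity [4] are ferromagnetic. With such a prior, the posterior is a ferromagnet in a random field. Systems of that kind can have both first-order transitions and critical points, and the question is whether a Bayesian posterior meets them as the SNR varies.

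We answer this question for attractive laws of binary spins, known to the estimator, at positive SNR.

1. No attractive prior has a first-order transition in the SNR (Theorem 1). No stationary attractive field on $\mathbb Z^d$ has a second-order one (Theorem 2).
2. For every attractive Markov field on the plane with bounded finite-range interactions, the averaged posterior correlations decay exponentially and the MMSE is $C^\infty$ (Theorem 4). The prior may be inhomogeneous, critical, or at phase coexistence.
3. The same holds for the plus and minus states of the nearest-neighbor Ising ferromagnet on $\mathbb Z^d$, $d\ge2$, for all couplings and fields (Theorem 5). In particular, arbitrarily weak observations give the critical model a finite correlation length.
4. Some sequences of attractive priors have a limiting MMSE that is not $C^\infty$ (Theorem 8). Thus items 2 and 3 cannot hold without assumptions beyond attractiveness.

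Theorem 1 is a short combination of known ideas. Reeves and Pfister [5] relate MMSE transitions to the squared posterior covariances. In a random-field ferromagnet these squares are bounded by the covariances themselves, as used in [6, 7]. The averaged posterior covariance is bounded by the error of a linear estimator, as in [8]. Monotonicity of averaged conditional covariances appears in [9]. Rebeschini and van Handel [10] proved, without a rate, that mixing of a monotone field survives conditioning on noisy observations.

The main work is in Theorems 4 and 5. For the planar Ising model in an *independent* Gaussian field, uniqueness is due to Aizenman and Wehr [11], and exponential decay to Ding and Xia [12] and to Aizenman, Harel and Peled [13]. Here the field depends on the signal, and many-body interactions are allowed. We use Bayes' rule together with the disagreement coupling of van den Berg and Maes [14]. In general dimension, Ding, Song and Sun [15] proved exponential decay in any field strictly above the critical temperature. We sharpen their inequality (Theorem 6) in order to reach the critical point. Away from that point, we combine the monotonicity above with the decay of correlations in the prior [16]. It matters that single spins are observed: for measurements of bonds, transitions are predicted [17].

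Section 2 sets up the problem, and Section 3 lists the results that we borrow from statistical physics. Section 4 treats general attractive priors, and Section 5 treats specific families. The longer proofs are in the appendices.

## 2 Notation Conventions, Formalization and Preliminaries

### 2.1 Notation Conventions

Random variables are denoted by capital letters and vectors by boldface. The restriction of $\mathbf S$ to a set $U$ is $\mathbf S_U$. The set of sites $V$ is finite or countable. When $V\subset\mathbb Z^d$, $|i|$ is the maximum norm and $B_R(i)=\{j\in V:|j-i|\le R\}$.

We fix an arbitrary interval $[\beta_0,\beta_1]\subset(0,\infty)$ of SNRs. Positive constants $K,c$ may change from line to line. They may depend on this interval and on the amplitude parameters below. Further dependence is indicated where it arises.

### 2.2 Formalization and Preliminaries

The spins $\mathbf S\in\{\pm1\}^V$ have law $Q$. Given $\mathbf S$, the signal components are independent, with $X_i\sim\mathcal N(a_{S_i},v_{S_i})$, where $v_\pm\ge0$ and $(a_+,v_+)\ne(a_-,v_-)$. We observe
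$$Y_i=X_i+N_i,$$
where the $N_i\sim\mathcal N(0,1/\beta)$ are independent of each other and of $(\mathbf S,\mathbf X)$. The *binary model* $X_i=S_i$ has $a_\pm=\pm1$ and $v_\pm=0$. The *sparse model* of [1] has $a_\pm=v_-=0$ and $v_+=\sigma^2$. We write $e_i(\beta)=\mathrm{mmse}(X_i|\mathbf Y)$ and $\mathrm{mmse}(\mathbf X|\mathbf Y)=\sum_ie_i(\beta)$. A transition is of first order if the limiting MMSE per component is discontinuous, and of second order if it is continuous but not $C^1$.

Let $W_\pm$ be the density of $Y_i$ given $S_i=\pm1$. Then $\lambda=\frac12\ln(W_+/W_-)$ is a nonconstant polynomial of degree at most two, and for finite $V$,
$$P(\mathbf s|\mathbf y)\propto Q(\mathbf s)\exp\Big\{\sum_i\lambda(y_i)s_i\Big\}.\tag{1}$$
Also $\mathbf E[X_i|\mathbf S,\mathbf Y]=\rho_0(Y_i)+\rho_1(Y_i)S_i$, with $\rho_0,\rho_1$ affine. Since $W_+\ne W_-$, an affine function $T$ of the indicator of $\{\lambda>0\}$ satisfies
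$$\mathbf E[T(Y_i)|S_i]=S_i,\qquad |T|\le K.\tag{2}$$

We will also give different sites different SNRs $\beta_i\ge0$. We couple these observations by letting $\beta Y_i(\beta)-\beta X_i$ be a Brownian motion in $\beta$. An *observation field* $\mathcal G$ is a $\sigma$-field generated by these paths up to times $\beta_i$, possibly together with the exact values of some spins. Put
$$C_{ij}(\mathcal G)=\mathrm{Cov}(S_i,S_j|\mathcal G).$$
We write $C_{ij}(\beta)$ when all SNRs equal $\beta$ and no spin is revealed. We use the standard identity [18]
$$\frac{\partial}{\partial\beta_j}\mathrm{mmse}(X_i|\mathcal G)=-\mathbf E\big\{\mathrm{Cov}(X_i,X_j|\mathcal G)^2\big\}.\tag{3}$$

## 3 Physics Background

A law $Q$ on finitely many spins is *attractive* if
$$Q(\mathbf s\vee\mathbf s')\,Q(\mathbf s\wedge\mathbf s')\ge Q(\mathbf s)\,Q(\mathbf s')\quad\text{for all }\mathbf s,\mathbf s'.$$
A law on infinitely many spins is attractive if all its finite marginals are. This property is preserved by taking marginals and limits, by conditioning on some spins, and by multiplying by single-site factors [19]. Under an attractive law, increasing functions are positively correlated [20], and conditional laws increase stochastically with the values conditioned on. By (1) and martingale convergence, the spins remain attractive given any observation field.

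Ising models with nonnegative couplings and arbitrary fields are attractive. If the fields are also nonnegative, spin correlations are nonnegative and increase with all couplings and fields (Griffiths' inequalities). In that case $\langle s_o\rangle$ is the probability that $o$ is connected to the ghost vertex in the random-cluster representation. There, an edge of strength $J$ is open with conditional probability at least $\tanh J$ [21].

The nearest-neighbor model on $\mathbb Z^d$, $d\ge2$, has weights $\exp\{J\sum_{i\sim j}s_is_j+h\sum_is_i\}$, with $0\le J<\infty$, and a critical coupling $J_c$. We use three results about it.

- **(I1)** If $(J,h)\ne(J_c,0)$, then $\mathrm{Cov}(S_i,S_j)\le Ke^{-c|i-j|}$ in the plus and minus states. See [16], which completes earlier results.
- **(I2)** If $J<J_c$ and $h=0$, the magnetization at the center of $B_R(0)$ with plus boundary condition is at most $Ke^{-cR}$ [9].
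- **(I3)** If $d=2$ and $(J,h)=(J_c,0)$, this magnetization is of order $R^{-1/8}$, and $\mathbf E\{S_0S_j\}$ is of order $(1+|j|)^{-1/4}$ [22].

Finally, we use the Landau–Kolmogorov inequality. For $0<k<m$ and the supremum norm on a fixed compact interval,
$$\|f^{(k)}\|\le K_m\big(\|f\|+\|f\|^{1-k/m}\|f^{(m)}\|^{k/m}\big).\tag{4}$$

## 4 Theoretical Derivations

Throughout this section, $Q$ is attractive.

**Lemma 1.** *Let $\mathcal G\subset\mathcal G'$ be observation fields.*

*(a) $0\le C_{ij}(\mathcal G)\le1$ and $\mathbf EC_{ij}(\mathcal G')\le\mathbf EC_{ij}(\mathcal G)$.*

*(b) For $U\subset V$, $\ \mathbf E\big(\mathbf E[S_i|\mathcal G,\mathbf S_U]-\mathbf E[S_i|\mathcal G]\big)^2\le\sum_{k\in U}\mathbf EC_{ik}(\mathcal G)$.*

*(c) If all sites of a finite set $U$ have SNR at least $\beta_0$, then $\sum_{i,j\in U}\mathbf EC_{ij}(\mathcal G)\le K|U|$.*

*(d) If no spin is revealed and $i\ne j$ have SNRs in $[\beta_0,\beta_1]$, then $\mathbf E\{\mathrm{Cov}(X_i,X_j|\mathcal G)^2\}\le K\,\mathbf EC_{ij}(\mathcal G)$.*

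*Proof.* Put
$$\Psi_{ki}=\tfrac12\big(\mathbf E[S_i|\mathcal G,S_k=1]-\mathbf E[S_i|\mathcal G,S_k=-1]\big)\in[0,1],$$
with $\Psi_{ki}=0$ if $\mathcal G$ determines $S_k$. Then $C_{ki}=\Psi_{ki}C_{kk}\in[0,1]$.

Suppose that $\mathcal G'$ adds information at site $k$ only, and let $Z=\mathbf E[S_k|\mathcal G']-\mathbf E[S_k|\mathcal G]$. Then $\mathbf E[S_i|\mathcal G']-\mathbf E[S_i|\mathcal G]=\Psi_{ki}Z$. The law of total covariance gives
$$C_{ij}(\mathcal G)-\mathbf E[C_{ij}(\mathcal G')|\mathcal G]=\Psi_{ki}\Psi_{kj}\,\mathbf E[Z^2|\mathcal G]\ge0.$$
Adding one site at a time and using martingale convergence proves (a).

For (b), reveal the spins of $U$ one at a time. The resulting increments are orthogonal. The increment due to $k$ has conditional second moment $\Psi_{ki}^2C_{kk}\le C_{ki}$, evaluated in the current field. Now apply (a).

The sum in (c) is the MMSE of $\sum_{i\in U}S_i$. By (2), the estimator $\sum_{i\in U}T(Y_i(\beta_0))$ has mean square error at most $K|U|$.

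For (d), we have $\mathrm{Cov}(X_i,X_j|\mathcal G)=\rho_1(Y_i)\rho_1(Y_j)C_{ij}$, whose square is at most $\frac12(\rho_1(Y_i)^4+\rho_1(Y_j)^4)C_{ij}$. Condition on the observations at all sites other than $i$, and let $p$ be the resulting probability that $S_i=1$. Since $\Psi_{ij}$ does not depend on $Y_i$, the conditional mean of $f(Y_i)C_{ij}$ is
$$4p(1-p)\,\Psi_{ij}\int f\,\frac{W_+W_-}{pW_++(1-p)W_-}\,dy.$$
The fraction lies between $\min W_\pm$ and $\max W_\pm$. Comparing $f=\rho_1^4$ with $f=1$ gives $\mathbf E\{\rho_1(Y_i)^4C_{ij}\}\le K\,\mathbf EC_{ij}$. The term with $Y_j$ is symmetric. ∎

**Theorem 1.** *For every attractive law on $n$ spins and every $\beta\in[\beta_0,\beta_1]$,*
$$0\le-\frac{d}{d\beta}\mathrm{mmse}(\mathbf X|\mathbf Y)\le Kn,$$
*where $K$ does not depend on $n$ or $Q$. In the binary model the upper bound is $n/\beta$. Consequently, every limit of curves $\frac1n\mathrm{mmse}(\mathbf X|\mathbf Y)$ with attractive priors is locally Lipschitz on $(0,\infty)$.*

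*Proof.* Sum (3) over $i$ and $j$. Each diagonal term is at most $\mathbf EX_i^4$. The other terms sum to at most $Kn$, by Lemma 1(d) and (c). In the binary model,
$$\sum_{i,j}\mathbf EC_{ij}^2\le\sum_{i,j}\mathbf EC_{ij}\le\mathbf E\Big(\sum_i(S_i-Y_i)\Big)^2=\frac n\beta.\qquad∎$$

Now let $V\subset\mathbb Z^d$, and allow constants to depend on $d$. Let $e_i^R(\beta,\beta')$ be the MMSE of $X_i$ when the SNR is $\beta$ in $B_R(i)$ and $\beta'$ elsewhere.

**Lemma 2.** *For $\beta,\beta',\beta''\in[\beta_0,\beta_1]$ and $k\ge0$,*
$$|e_i^R(\beta,\beta')-e_i^R(\beta,\beta'')|\le K|\beta'-\beta''|\sum_{j\notin B_R(i)}\mathbf EC_{ij}(\beta_0),\tag{5}$$
$$|\partial_\beta^k\,e_i^R(\beta,\beta')|\le K_k(R+1)^{d(k+2)}.\tag{6}$$

*Proof.* For (5), raise the outside SNRs one at a time. Use (3), Lemma 1(d) and (a), and martingale convergence.

For (6), condition on the outside observations. This leaves a finite system with some prior that does not depend on $\beta$. Write $Y_j=X_j+G_j/\sqrt\beta$ with $G_j$ standard normal, and differentiate at fixed $\mathbf X$ and $\mathbf G$. The derivatives of $\lambda(Y_j)$, $\rho_0(Y_j)$ and $\rho_1(Y_j)$ up to order $k$ are bounded by $K_k(1+X_j^2+G_j^2)$. By (1), the $k$-th derivative of the squared error is then at most $K_k\Xi^{k+2}$, where $\Xi=\sum_{j\in B_R(i)}(1+X_j^2+G_j^2)$. Take expectations. ∎

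**Theorem 2.** *If $Q$ is attractive and stationary on $\mathbb Z^d$, then $e_0$ is continuously differentiable on $(0,\infty)$.*

*Proof.* Apply Lemma 1(c) to large boxes. Stationarity and Fatou's lemma give $\sum_j\mathbf EC_{0j}(\beta_0)\le K$. Hence, by Lemma 2,
$$|e_0(\beta+\delta)-e_0(\beta)-\delta\,(\partial_1e_0^R)(\beta,\beta)|\le\epsilon_R|\delta|+K_R\delta^2,$$
uniformly in $\beta$, where $\partial_1$ acts on the first argument and $\epsilon_R\to0$. Thus $e_0$ is continuous, and its difference quotients are uniformly Cauchy as $\delta\to0$. Their limit is continuous. ∎

By martingale convergence, $e_0(\beta)$ is also the limit of the MMSE per component in large boxes.

**Proposition 3.** *If $\mathbf EC_{ij}(\beta_0)\le K'e^{-c'|i-j|}$ for all $i,j$, then each $e_i$ is $C^\infty$ on $[\beta_0,\beta_1]$. Its $k$-th derivative is bounded by a constant that depends on $Q$, $V$ and $i$ only through $K'$ and $c'$.*

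*Proof.* Let $f_R(\beta)=e_i^{R+1}(\beta,\beta_0)-e_i^R(\beta,\beta_0)$. By (5), $\|e_i^R(\cdot,\beta_0)-e_i\|\le Ke^{-cR}$, so $\|f_R\|\le Ke^{-cR}$. By (6), $\|f_R^{(2k)}\|$ grows at most polynomially in $R$. Inequality (4) then makes $\|f_R^{(k)}\|$ exponentially small. So the series $e_i=e_i^0(\cdot,\beta_0)+\sum_Rf_R$ can be differentiated term by term. ∎

## 5 Examples

### 5.1 Sparse Signals with a Mean-Field Support

Section 5.5 of [1] takes $Q(\mathbf s)\propto\exp\{nf(m(\mathbf s))\}$, where $m(\mathbf s)=\frac1n\sum_is_i$, and concentrates on $f(m)=am+bm^2/2$. The pair $m(\mathbf s\vee\mathbf s'),m(\mathbf s\wedge\mathbf s')$ has the same sum as the pair $m(\mathbf s),m(\mathbf s')$, and is at least as spread out. So $Q$ is attractive whenever $f$ is convex, and in particular for all $b\ge0$.

By Theorem 1, the predicted first-order transition in $\beta$ does not occur for these priors. This does not affect transitions in the parameters $a$ and $b$. The reason is that a sample from the posterior has, on average, the law of the true spins. The law of its magnetization therefore does not change with $\beta$.

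### 5.2 Markov Fields on the Plane

Let $V\subset\mathbb Z^2$ be finite. Call $Q$ a *planar field with parameters $(r,M)$* if it is attractive and
$$Q(\mathbf s)\propto\exp\Big\{\sum_ih_is_i+\sum_A\phi_A(\mathbf s_A)\Big\},$$
where $\phi_A=0$ when $A$ has diameter greater than the integer $r\ge1$, and $\sum_{A\ni i}\|\phi_A\|_\infty\le M$ for all $i$. The real numbers $h_i$ are arbitrary.

**Theorem 4.** *For every $\beta>0$ there are $K,c>0$, depending only on $\beta,r,M$ and the amplitude parameters, such that every planar field with parameters $(r,M)$ satisfies*
$$\mathbf EC_{ij}(\beta)\le Ke^{-c|i-j|},\tag{7}$$
$$\mathrm{mmse}(X_i|\mathbf Y_{B_R(i)})-\mathrm{mmse}(X_i|\mathbf Y)\le Ke^{-cR}.\tag{8}$$
*Every derivative of $e_i$ is bounded on compact subsets of $(0,\infty)$, uniformly over these fields and over $i$. In particular, all their limiting MMSE curves are $C^\infty$.*

We first reduce the theorem to a bound on boundary influence. For finite $\Lambda\subset V$, let $\nu_\Lambda^\eta$ be the law of $\mathbf S_\Lambda$ given $\mathbf Y_\Lambda$ and $\mathbf S_{V\setminus\Lambda}=\eta$. It increases with $\eta$. Define
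$$\delta_i^\Lambda=\nu_\Lambda^+(s_i=1)-\nu_\Lambda^-(s_i=1),$$
which is a function of $\mathbf Y_\Lambda$.

Whatever the spins outside $\Lambda$ are, the conditional mean of $S_i$ lies in an interval of length $2\delta_i^\Lambda$ determined by $\mathbf Y_\Lambda$. Hence, for $j\notin\Lambda$ and $B\supset\Lambda$,
$$C_{ij}(\beta)\le2\delta_i^\Lambda,\qquad\big|\mathbf E[S_i|\mathbf Y]-\mathbf E[S_i|\mathbf Y_B]\big|\le2\delta_i^\Lambda.\tag{9}$$
Moreover, by the Cauchy–Schwarz inequality, for $B\ni i$,
$$\mathrm{mmse}(X_i|\mathbf Y_B)-\mathrm{mmse}(X_i|\mathbf Y)\le K\Big(\mathbf E\big(\mathbf E[S_i|\mathbf Y]-\mathbf E[S_i|\mathbf Y_B]\big)^2\Big)^{1/2}.\tag{10}$$
Appendix A proves that $\mathbf E\delta_i^{B_R(i)}\le Ke^{-cR}$. Together with (9), (10) and Proposition 3, this gives Theorem 4.

### 5.3 The Ising Model in Any Dimension

**Theorem 5.** *Let $Q$ be the plus or minus state of the nearest-neighbor Ising model on $\mathbb Z^d$, with $d\ge2$, $0\le J<\infty$ and $h\in\mathbb R$. For every $\beta>0$, (7) and (8) hold with constants depending on $\beta,d,J,h$ and the amplitude parameters. Moreover, $e_0$ is $C^\infty$ on $(0,\infty)$.*

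At the critical point the prior does not supply exponential decay, so it must come from the observations. The next inequality shows that a strong field at a site acts like a weakening of the bonds at that site.

Consider a finite graph with degrees at most $D$ and coupling $J>0$ on each edge. Let $\langle\cdot\rangle_{\mathbf g}$ be the Ising expectation in the field $\mathbf g$. Let $A$ be a set of pairwise nonadjacent vertices. For $\mathbf u\ge0$, let $M_o(\mathbf u)$ be the mean of $s_o$ in the *weakened model*. That model has coupling $J/2$ on the edges touching $A$ and $J$ on the others. Its field is $u_w/2$ at $w\in A$ and $u_v$ at $v\notin A$. Define $K_0$ by $e^{-2K_0}=\tanh^{D+1}(J/2)$.

**Theorem 6.** *Let $\mathbf g$ be a real field and $\mathbf u\ge0$. Suppose that every $w\in A$ satisfies*
$$u_w\in\{0\}\cup[J,\infty),\qquad|g_w|\ge K_0+u_w+J\deg(w).\tag{11}$$
*Then, for every $o\notin A$,*
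$$\tfrac12\big(\langle s_o\rangle_{\mathbf g+\mathbf u}-\langle s_o\rangle_{\mathbf g-\mathbf u}\big)\le M_o(\mathbf u).$$

The case $A=\emptyset$ is the inequality of [15]. The proof is in Appendix B.

*Proof of Theorem 5.* If $(J,h)\ne(J_c,0)$, then (7) follows from Lemma 1(a) and (I1). For (8), let $B=B_R(i)$. The estimator $\mathbf E[S_i|\mathbf Y]$ is a conditional expectation of $\mathbf E[S_i|\mathbf Y_B,\mathbf S_{V\setminus B}]$. So Lemma 1(b) and (a) give
$$\mathbf E\big(\mathbf E[S_i|\mathbf Y]-\mathbf E[S_i|\mathbf Y_B]\big)^2\le\sum_{k\notin B}\mathrm{Cov}(S_i,S_k).$$
Now use (I1) and (10).

Let $(J,h)=(J_c,0)$. Take $R$ odd and $\Lambda=\{j:\|j\|_1\le R\}$. Every edge touching $\Lambda$ has exactly one endpoint of odd parity, and that endpoint lies in $\Lambda$. Apply Theorem 6 on $\Lambda$ with $D=2d$ and $g_j=\lambda(Y_j)$. Let $u_j$ be $J$ times the number of neighbors of $j$ outside $\Lambda$, and let $A$ consist of the odd sites with $|g_j|\ge K_0+2dJ$. Condition (11) holds. Thus $\delta_0^\Lambda$ is at most the zero-field magnetization with plus boundary condition, after all edges touching $A$ have been weakened to $J/2$.

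Since $\lambda$ is unbounded, given $\mathbf S$ the odd sites belong to $A$ independently, each with probability at least some $p>0$. Choose $p'>0$ with $1-(1-p')^{2d}=p$. The set of weakened edges then stochastically dominates an independent edge set of density $p'$. By Griffiths' inequalities, we may replace it by that set.

As a function of $t=\tanh J_e$ for a single edge $e$, the magnetization has the form $(c_1+c_2t)/(1+c_3t)$, with $c_3\ge0$. It is increasing, and therefore concave. Jensen's inequality, applied to one edge at a time, bounds $\mathbf E\delta_0^\Lambda$ by the plus magnetization at the uniform coupling $\bar J$ given by
$$\tanh\bar J=(1-p')\tanh J_c+p'\tanh(J_c/2).$$
Since $\bar J<J_c$ and $\Lambda\supset B_{\lfloor R/d\rfloor}(0)$, (I2) gives $\mathbf E\delta_0^\Lambda\le Ke^{-cR}$. Now (9) and (10) give (7) and (8).

In both cases, smoothness follows from Proposition 3. ∎

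Every translation-invariant Gibbs measure is a mixture of the plus and minus states [23]. When these differ, the ergodic theorem and (2) show that $\mathbf Y$ determines which one was used. So the MMSE is $C^\infty$ for all translation-invariant Gibbs priors.

The ordering of the prior shows up at zero SNR instead. For $J>J_c$ and $h=0$, take the symmetric mixture in the binary model. Its MMSE is $1$ at $\beta=0$, and at most $1-m_*^2$ for every $\beta>0$, where $m_*$ is the spontaneous magnetization. At the planar critical point there is a power law.

**Proposition 7.** *In the binary model with $d=2$ and $(J,h)=(J_c,0)$, we have $c\beta^{1/7}\le1-e_0(\beta)\le K\beta^{1/7}$ for $0<\beta\le1$, with absolute constants.*

*Proof.* Let $R=\lceil\beta^{-4/7}\rceil$, $B=B_R(0)$ and $Z=\sum_{j\in B}Y_j$. Linear estimation from $Z$, with (I3), gives
$$1-e_0\ge\frac{(\mathbf E\{S_0Z\})^2}{\mathbf EZ^2}\ge\frac{cR^{7/2}}{R^{15/4}+R^2/\beta}\ge c\beta^{1/7}.$$
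For the upper bound, reveal the spins outside $B$. At zero SNR this reduces the error by at most $KR^{-1/4}$. Apply Theorem 6 with $A=\emptyset$ and $\mathbf u=\epsilon\mathbf 1_j$, and let $\epsilon\to0$. With Griffiths' inequalities, this bounds each conditional covariance $C_{0j}$ pointwise by $\mathbf E\{S_0S_j\}$. By (3) and (I3), raising the SNR to $\beta$ reduces the error by at most a further $K\beta R^{3/2}$. Both terms are $O(\beta^{1/7})$. ∎

### 5.4 Priors Built from Trees

**Theorem 8.** *In the binary model, there is a sequence of attractive priors for which $\frac1n\mathrm{mmse}(\mathbf X|\mathbf Y)$ converges on $(0,\infty)$ to a function that is not $C^\infty$.*

The proof, in Appendix C, uses a Markov chain on a tree whose root can be recovered from clean leaves but not from very noisy ones. This phenomenon is known from robust reconstruction [24]. The resulting singularity is akin to the transitions of continuous order on Cayley trees [25].

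### 5.5 Discussion

Strong dependence is not enough for a threshold effect. The code ensembles of [1] have jumps in the MMSE, whereas attractive dependence of any strength has none. For planar fields and Ising priors, (8) also shows that a window of radius $O(\ln(1/\epsilon))$ attains the MMSE to within $\epsilon$.

We have not proved that the MMSE is real-analytic. We also do not know whether Theorem 4 extends to all attractive Markov fields in dimension three and higher. For stationary fields in those dimensions, Theorem 2 excludes transitions of the first two orders.

## Appendix A – Planar Fields: Decay of the Boundary Influence

Fix $\beta,r,M$, and let constants depend on them. Define
$$\theta(\ell)=\sup\mathbf E\big[\delta_i^{B_\ell(i)}\,\big|\,\mathbf S_{V\setminus B_\ell(i)}=\eta\big],$$
where the supremum is over all planar fields with parameters $(r,M)$, all $i$ and all $\eta$. Given the spins outside a box, the observations inside it are independent of those outside. So the bound $\theta(\ell)$ remains valid when we also condition on the outside observations. We prove that $\theta(R)\le Ke^{-cR}$.

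**The coupling.** Fix $\Lambda$ and $\mathbf Y_\Lambda$. We build copies $\sigma^\eta\sim\nu_\Lambda^\eta$ for all $\eta$ at once, one site at a time, as in [14]. The next site $j$ may depend on the previous steps. Draw a fresh uniform variable $U$, and set $\sigma_j^\eta=1$ exactly when
$$U\le\nu_\Lambda^\eta(s_j=1\,|\,\text{the spins already assigned in that copy}).$$
The conditional probability of any fixed configuration is a martingale along this procedure, so each copy has the right law. By monotonicity, $\sigma^-\le\sigma^\eta\le\sigma^+$.

Call $j$ a *discrepancy* if $\sigma_j^+\ne\sigma_j^-$, and count all sites of $V\setminus\Lambda$ as discrepancies. The coupling has two properties.

- **(P1)** Each new site is a discrepancy with conditional probability at most $\tanh M$. Indeed, both conditional means of $s_j$ lie between $\tanh(g-M)$ and $\tanh(g+M)$, where $g=h_j+\lambda(Y_j)$.
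- **(P2)** If no unassigned site is within distance $r$ of a discrepancy, no further discrepancy occurs. This is the Markov property.

**Step 1: an annulus contains $O(L)$ discrepancies.** For $L\ge8$ and $1\le k\le2L$, let
$$\Lambda_k=\{j\in V:(3L-k)r<|j-i|\le(3L+k)r\},\qquad\Lambda=\Lambda_{2L}.$$
Condition on $\mathbf S_{V\setminus\Lambda}=\eta$. By Bayes' rule, $(\sigma^\eta,\mathbf Y_\Lambda)$ has the same law as $(\mathbf S_\Lambda,\mathbf Y_\Lambda)$. Let $n_k=\sum_{j\in\Lambda_k}\mathbf E\delta_j^\Lambda$ be the expected number of discrepancies in $\Lambda_k$.

Fix $k<2L$, and let $D_k$ be the number of discrepancies in the layer $\Lambda_{k+1}\setminus\Lambda_k$. Let $\nu_1$ and $\nu_2$ be the posteriors on $\Lambda_k$ with boundary conditions $\sigma^+$ and $\sigma^\eta$. Only the layer affects them, so $\nu_1\le e^{4MD_k}\nu_2$. For
$$f(\mathbf s)=\sum_{j\in\Lambda_k}\big(s_j-T(Y_j)\big)$$
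and $t>0$, Jensen's inequality gives
$$t\,\nu_1(f)\le4MD_k+\ln\nu_2(e^{tf}).$$
Now take expectations. Since $\mathbf Ef(\sigma^\eta)=\mathbf Ef(\mathbf S)=0$, the left side becomes $t\,\mathbf E\sum_{j\in\Lambda_k}(\sigma_j^+-\sigma_j^\eta)$. By (2) and Hoeffding's lemma,
$$\mathbf E\ln\nu_2(e^{tf})\le\ln\mathbf Ee^{tf(\mathbf S)}\le Kt^2L^2.$$
Add the corresponding inequality for $\sigma^-$ and $-f$, and optimize over $t$. The result is
$$n_k^2\le KL^2(n_{k+1}-n_k).$$
If $n_L>0$, it follows that for $L\le k<2L$,
$$\frac1{n_k}-\frac1{n_{k+1}}\ge\frac1{KL^2+n_k}\ge\frac c{L^2}.$$
Summing over these $k$ gives $n_L\le KL$.

**Step 2: discrepancies rarely reach the middle of the annulus.** Assign the layers $\Lambda_{k+1}\setminus\Lambda_k$ in order of decreasing $k$, and then $\Lambda_1$. In each layer, start with the sites within distance $r$ of a discrepancy. Let $\Delta(\mathbf Y_\Lambda)$ be the conditional probability that $\Lambda_1$ contains a discrepancy.

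Put $\gamma=(1-\tanh M)^{(2r+1)^2}$. Suppose that a layer with $k\ge2$ has at most $w$ discrepancies. By (P1), with conditional probability at least $\gamma^w$, none of the starting sites of the next layer is a discrepancy. By (P2), there are then no more discrepancies.

If $\Lambda_L$ contains at most $wL/4$ discrepancies, at least $L/2$ of the layers with $2\le k<L$ have at most $w$. Markov's inequality and Step 1 therefore give
$$\mathbf E\Delta\le\frac Kw+(1-\gamma^w)^{L/2}\qquad\text{for every }w\ge1.$$
Hence $\mathbf E\Delta\le\epsilon(L)$, where $\epsilon(L)\to0$ uniformly in the field, $i$ and $\eta$.

**Step 3: decay faster than any power.** By the coupling, the marginals on $\Lambda_1$ of any two of the laws $\nu_\Lambda^\eta$ are within total variation distance $\Delta$. The same is true of their mixtures, and so of the marginals of $\nu^\pm_{B_{5Lr}(i)}$.

Given the spins on $\Lambda_1$, the probability that $s_i=1$ does not depend on the outer boundary condition. It lies in an interval of length $\delta_i^{B_{Lr}(i)}$. Therefore
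$$\delta_i^{B_{5Lr}(i)}\le\Delta\cdot\delta_i^{B_{Lr}(i)}.$$
Since $\Lambda$ is disjoint from $B_{Lr}(i)$, conditioning on everything outside this box gives $\theta(5Lr)\le\epsilon(L)\theta(Lr)$. By iteration, we can fix $\ell\ge r$ such that
$$49\ell^2\theta(\ell)\le e^{-1}.\tag{12}$$

**Step 4: exponential decay.** Now let $\Lambda=B_R(i)$. Whenever possible, assign next a site within distance $r$ of a discrepancy. By (P2), every discrepancy is then joined to $V\setminus\Lambda$ by a chain of discrepancies with steps of length at most $r$.

For a site $j$ with $B=B_\ell(j)\subset\Lambda$, consider the process
$$Z_j=\nu_B^+(s_j=1\,|\,\sigma^+\text{ on the assigned part of }B)-\nu_B^-(s_j=1\,|\,\sigma^-\text{ on the assigned part of }B).$$
It is nonnegative and starts at $\delta_j^B$. It ends at the indicator that $j$ is a discrepancy, and it changes only when a site of $B$ is assigned.

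We claim that $Z_j$ is a supermartingale. Its first term is increasing in the new spin, and would be a martingale if that spin were drawn from the conditional law under $\nu_B^+$. The spin is actually drawn from the conditional law under $\nu_\Lambda^+$, which is stochastically smaller. So the first term is a supermartingale. Symmetrically, the second term is a submartingale.

If the boxes $B_\ell(j_1),\dots,B_\ell(j_m)\subset\Lambda$ are disjoint, at most one of the processes $Z_{j_a}$ changes at each step. Their product is therefore a supermartingale. Averaging over the observations, one box at a time, we obtain
$$\Pr\{j_1,\dots,j_m\text{ are all discrepancies}\}\le\mathbf E\prod_{a=1}^m\delta_{j_a}^{B_\ell(j_a)}\le\theta(\ell)^m.$$
This holds conditionally on any spins outside $\Lambda$.

Suppose that $i$ is a discrepancy, and take a chain from $i$ to $V\setminus\Lambda$. Put $j_1=i$, and let $j_{a+1}$ be the site following the last visit of the chain to $B_{2\ell}(j_a)$. Then $|j_{a+1}-j_a|\le3\ell$. For $m=\lfloor R/3\ell\rfloor$, the boxes $B_\ell(j_1),\dots,B_\ell(j_m)$ are disjoint and lie in $\Lambda$. There are at most $(49\ell^2)^m$ such sequences. By (12), $\theta(R)\le e^{-\lfloor R/3\ell\rfloor}$. ∎

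## Appendix B – The Ising Model: Proof of Theorem 6

Write $\Delta_o=\frac12(\langle s_o\rangle_{\mathbf g+\mathbf u}-\langle s_o\rangle_{\mathbf g-\mathbf u})$, and call the two measures the plus and minus systems. We use induction on the number of vertices, and then on the size of the support of $\mathbf u$. The claim is trivial for $\mathbf u=0$. Case 2 below follows the scheme of [15], which interpolates one coordinate of $\mathbf u$ between $0$ and $\infty$. Case 1 is the additional step.

**Case 1: $u_w\ge J$ for some $w\in A$.** Let $p^+\ge p^-$ be the probabilities that $s_w=1$ in the two systems. By (11), in both systems $s_w$ has the sign of $g_w$ with probability at least $1-\epsilon$, where $\epsilon=e^{-2K_0}$. Thus $p^+-p^-\le\epsilon$.

Couple the two values of $s_w$ monotonically and delete $w$. If they agree, only $\mathbf g$ changes. If they differ, $\mathbf u$ increases by $J$ on the neighbors of $w$. These neighbors are not in $A$, so (11) is preserved.

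Let $M'\le M''$ be the magnetizations at $o$ in the weakened model on the smaller graph, without and with this increase. By induction,
$$\Delta_o\le(1-\epsilon)M'+\epsilon M''.$$
Now consider the random-cluster representation of the weakened model on the original graph. All edges at $w$, including its ghost edge, have strength at least $J/2$. They are therefore all open with probability at least $\tanh^{D+1}(J/2)=\epsilon$. On this event the neighbors of $w$ are wired to the ghost, and $o$ is connected to the ghost with conditional probability at least $M''$. For any other state of these edges, this probability is at least $M'$. Hence $M_o(\mathbf u)\ge(1-\epsilon)M'+\epsilon M''\ge\Delta_o$.

**Case 2: $\mathbf u$ vanishes on $A$.** Choose $v\notin A$ with $u_v>0$, and let $\mathbf u^0$ be $\mathbf u$ with this coordinate set to zero. Write
$$\langle s_v\rangle_{\mathbf g\pm\mathbf u^0}=\tanh(\gamma\pm H),\qquad M_v(\mathbf u^0)=\tanh H_0.$$
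Here $H\ge0$ does not depend on $g_v$, and $\gamma$ ranges over $\mathbb R$ as $g_v$ does. Condition (11) does not restrict $g_v$. So the induction hypothesis, applied with $\gamma=0$, gives $H\le H_0$. If $o=v$, then
$$\Delta_v\le\tanh(H+u_v)\le\tanh(H_0+u_v)=M_v(\mathbf u).$$

Let $o\ne v$. Put $z=e^{2(H+u_v)}$. The probability of $s_v=-1$ in the plus system and that of $s_v=1$ in the minus system are
$$x=\frac1{1+ze^{2\gamma}},\qquad y=\frac1{1+ze^{-2\gamma}}.$$
Conditioning on $s_v$ gives $\Delta_o=F(x,y)$, where $F(x,y)=F(0,0)-c_1x-c_2y$. The coefficients do not depend on $g_v$ or $u_v$, and $c_1,c_2\ge0$ by monotonicity.

The value $F(0,0)$ corresponds to deleting $v$ and increasing $\mathbf u$ by $J$ on its neighbors. This preserves (11), since the degrees of the neighbors drop by one. By induction, $F(0,0)\le M^\infty$, where $M^\infty$ is the mean of $s_o$ in the weakened model given $s_v=1$.

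Next apply the induction hypothesis to $\mathbf u^0$, for all values of $g_v$. It gives $F\le M_o(\mathbf u^0)$ on the curve $(1/x'-1)(1/y'-1)=e^{4H}$ in $(0,1)^2$. Since $F$ is continuous and nonincreasing, the same bound holds at all positive $(x',y')$ for which
$$x'\ge1,\quad\text{or}\quad y'\ge1,\quad\text{or}\quad(1/x'-1)(1/y'-1)\le e^{4H}.\tag{13}$$

Set $\alpha=(1+e^{2H_0})/(1+e^{2(H_0+u_v)})\in(0,1)$. Conditioning on $s_v$ in the weakened model gives
$$M_o(\mathbf u)=\alpha M_o(\mathbf u^0)+(1-\alpha)M^\infty.$$
Also $F(x,y)=\alpha F(x/\alpha,y/\alpha)+(1-\alpha)F(0,0)$. It therefore suffices to check that $(x/\alpha,y/\alpha)$ satisfies (13).

Suppose that $x,y<\alpha$. Then $\alpha z>1-\alpha$, and
$$\Big(\frac\alpha x-1\Big)\Big(\frac\alpha y-1\Big)=\big(\alpha ze^{2\gamma}-(1-\alpha)\big)\big(\alpha ze^{-2\gamma}-(1-\alpha)\big)\le\big(\alpha z-(1-\alpha)\big)^2.$$
The ratio defining $\alpha$ decreases in $H_0$, and $H\le H_0$. Hence $\alpha(1+z)\le1+e^{2H}$, and the right side is at most $e^{4H}$. ∎

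## Appendix C – Trees: Proof of Theorem 8

**The prior.** Let $\pi(1)=1/10$ and $\pi(-1)=9/10$. Put $\varphi(1)=3$ and $\varphi(-1)=-1/3$, so that $\varphi$ has mean $0$ and variance $1$ under $\pi$. Let $g(u)$ be one minus the MMSE of $\varphi$ in Gaussian noise at SNR $u$. Then $g'(u)$ is the mean squared posterior variance, and by [26],
$$g(0)=0,\qquad g'(0)=1,\qquad g''(0)=(\mathbf E\varphi^3)^2-2>0.$$
Fix a small $u>0$, and put $x_*=g(u)$ and $\kappa=u/x_*$. By strict convexity near zero, $x_*$ is a fixed point of $x\mapsto g(\kappa x)$ with slope greater than $1$. Choose $\mu>1$ and a closed interval $\mathcal J\subset(0,1)$, centered at $x_*$, on which the slope exceeds $\mu$.

Take the $b$-ary tree of depth $\ell$, with $b$ large, and put $\tau=\sqrt{\kappa/b}$. The root $S_\circ$ has law $\pi$. Independently, each child of a spin $s$ equals $s'$ with probability $\pi(s')(1+\tau\varphi(s)\varphi(s'))$. This is a ferromagnet with fields. Let $\mathbf S$ consist of its $n=b^\ell$ leaves. The law of $\mathbf S$ is attractive, both unconditionally and given $S_\circ$.

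**A sharp threshold at the root.** Let $x_\ell(\beta)=\mathbf E\{\mathbf E[\varphi(S_\circ)|\mathbf Y]^2\}$. Consider a tree of depth $\ell+1$, and let $Z$ be the posterior mean of $\varphi$ at one child of the root, given its own subtree. Given $S_\circ=s$, the data of that subtree have density $1+\tau\varphi(s)Z$ relative to their unconditional law. Under the latter, $|Z|\le3$, $\mathbf EZ=0$ and $\mathbf EZ^2=x_\ell$.

Expand the logarithm of these densities and apply the central limit theorem. As $b\to\infty$, the log-likelihood ratio from $b$ or $b-1$ subtrees approaches that of a Gaussian observation of $\varphi(S_\circ)$ at SNR $\kappa x_\ell$. Since $Z$ is bounded, this is uniform in $\ell$ and $\beta$. In particular,
$$x_{\ell+1}=g(\kappa x_\ell)+o(1).\tag{14}$$

Let $\bar Z$ and $v$ be the posterior mean and variance of $\varphi(S_\circ)$ given the other $b-1$ subtrees. Bayes' rule gives
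$$x_{\ell+1}=\mathbf E\bar Z^2+\tau^2\,\mathbf E\Big\{\frac{v^2Z^2}{1+\tau\bar ZZ}\Big\},$$
where $Z$ is taken independent of $(\bar Z,v)$. As a function of $Z$, the expression $Z^2/(1+\tau\bar ZZ)$ has second derivative $2+O(\tau)$. Moreover, $Z$ is a martingale in the SNR of its own subtree. The derivative of $x_{\ell+1}$ in that SNR is therefore $\tau^2\,\mathbf Ev^2\,(1+O(\tau))\,x_\ell'$. Summing over the children,
$$x_{\ell+1}'=\big(\kappa g'(\kappa x_\ell)+o(1)\big)x_\ell'.\tag{15}$$

Fix $b$ large. The function $x_0$ increases from $0$ to $1$ with positive derivative, so $I_0=x_0^{-1}(\mathcal J)$ is a compact interval in $(0,\infty)$. By (14), there are nested compact intervals $I_\ell$ with $x_\ell(I_\ell)=\mathcal J$. At a common point $\beta_*$, (15) gives $x_\ell'(\beta_*)\ge c\mu^\ell$.

Let $F_\ell(\beta)=I(S_\circ;\mathbf Y)\in[0,\ln2]$. The binary entropy is strongly concave and the posterior of the root is a martingale in $\beta$. Hence $F_\ell'\ge cx_\ell'$, and so
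$$F_\ell'(\beta_*)\ge c\mu^\ell.\tag{16}$$

**Conclusion.** Choose $k\ge1$ with $b^{1/(k+1)}<\mu$. Suppose that the $k$-th derivative of $\frac1n\mathrm{mmse}(\mathbf X|\mathbf Y)$ were bounded on $I_0$, uniformly over all attractive priors. We have $F_\ell=I(\mathbf S;\mathbf Y)-I(\mathbf S;\mathbf Y|S_\circ)$, so the I–MMSE relation would give $\|F_\ell^{(k+1)}\|\le Kb^\ell$. Then (4) would give $\|F_\ell'\|\le Kb^{\ell/(k+1)}$, contradicting (16). Thus there is no such bound.

Let $\mathcal K$ be the closure in $C(I_0)$ of the normalized MMSE curves of attractive priors. It is compact by Theorem 1, and convex because independent products of attractive priors are attractive. Suppose that all its elements were $C^k$. Then $\mathcal K$ would be the union of the closed sets
$$\mathcal K_m=\{f\in\mathcal K:f^{(k-1)}\text{ exists and is }m\text{-Lipschitz}\},\qquad m=1,2,\dots$$
By Baire's theorem, some $\mathcal K_m$ has a relative interior point $f_0$. For some $\epsilon>0$ we would then have $(1-\epsilon)f_0+\epsilon f\in\mathcal K_m$ for every $f\in\mathcal K$. This gives $\|f^{(k)}\|\le2m/\epsilon$, which we have just excluded.

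So some element of $\mathcal K$ is not $C^k$. Taking independent copies, we may realize it along a sequence with $n\to\infty$. By Theorem 1, a subsequence converges on all of $(0,\infty)$. ∎
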